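# $Q$-learning with Logarithmic Regret from Realizability Alone

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine which function classes allow logarithmic regret in episodic reinforcement learning, assuming only that the class contains the optimal $Q$-function and that the sub-optimality gap is positive. The answer is one combinatorial quantity, the *rectified eluder dimension* $d_\rho$. For every class, an optimistic algorithm that learns from one-step bootstrapped targets has regret $\mathcal O\big(H^3d^2\log(HK)/\Delta_{\min}\big)$. Here $H$ is the horizon, $K$ is the number of episodes, $\Delta_{\min}$ is the minimum gap, and $d$ is the dimension at a scale of order $\Delta_{\min}/H$. We need neither Bellman completeness nor any condition on the transitions. Conversely, if the dimension is infinite at some scale, every algorithm has regret $\Omega(\sqrt K)$ at a fixed gap. The dimension is also quantitatively necessary: polynomially for classes closed under clipping, and quasi-polynomially for all symmetric convex classes. The upper bound extends to discounted MDPs.

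## 1 Introduction

$Q$-learning acts greedily on an estimate of the optimal action-value function $Q^*$ and improves that estimate from bootstrapped targets. For tabular problems, Jin et al. (2018) proved that an optimistic version has $\sqrt K$-type regret. Yang, Yang and Du (2021) showed that its regret is logarithmic under a sub-optimality gap, and named function approximation as a future direction.

With function approximation, the basic assumption is *realizability*: a known class $\mathcal F$ contains $Q^*$. Existing logarithmic bounds for general classes assume considerably more, such as deterministic transitions or closure of $\mathcal F$ under Bellman backups. Some restriction is unavoidable. For linear classes, realizability and a constant gap still permit an exponential lower bound (Wang, Wang and Kakade, 2021). For aggregated states, on the other hand, realizability suffices (Dong, Van Roy and Zhou, 2019). This leaves the following question.

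*For which classes $\mathcal F$ do realizability and a gap imply logarithmic regret, with polynomial dependence on the horizon, in every MDP?*

**Our Contributions.** We answer this question with the rectified eluder dimension $d_\rho$ (Definition 2.3).

1. For every class, we give a regret bound that is logarithmic in $K$, cubic in $H$, linear in $1/\Delta_{\min}$ and at most quadratic in the dimension. The algorithm does not know the gap. For tables, the bound recovers that of Yang et al. (2021).
2. Every class falls on one side of a dichotomy. Either the dimension is finite at all scales and the regret is $\mathcal O(\log K)$, or the regret is $\Omega(\sqrt K)$ at some fixed gap.
3. Suppose some algorithm has logarithmic regret on $\mathcal F$ with a polynomial coefficient. If $\mathcal F$ is closed under clipping, then ours does too. If $\mathcal F$ is symmetric and convex, then ours has a quasi-polynomial coefficient. The second case covers norm balls of linear and kernel functions over any feature set.
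4. The upper bound extends to discounted MDPs, again without knowledge of the gap.

These results are statistical. Our algorithm is in general efficient in neither time nor memory.

**Main Challenges.** An optimistic estimate at step $h+1$ biases the targets at step $h$ upward. Without completeness, this bias is unrelated to $\mathcal F$. A least-squares fit can enlarge it by a constant factor per step, which gives a bound exponential in $H$. The tabular analysis avoids this because each table entry is an average of its own targets, with weights that enlarge errors by only $1+1/H$. A general class has no entries to average over.

Logarithmic regret adds a second difficulty. Small errors persist in every episode, so we must control the part of the error above a threshold separately from the total.

**Technique Overview.** We split the update into two parts. A *forecaster* predicts the target at the current state-action pair. Its predictions need not come from $\mathcal F$, but they are calibrated against a family of tests, so that they behave like averages. An *elimination rule* then discards functions that often exceed the forecasts. The $Q$-estimate is the upper envelope of the surviving functions.

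A counting argument over dyadic intervals, in the spirit of Yang et al. (2021), bounds how often the envelope lies far above the forecast. Together, the two parts enlarge clipped errors by only $1+\mathcal O(1/H)$ per step.

For convex classes, the converse combines two obstructions. A long-horizon construction shows that every Hilbert embedding induced by a learnable class has small covering numbers. A Ramsey-type recursion then turns a large rectified dimension into a hard one-step problem.

**Organization.** Section 2 gives the definitions and the algorithm. Section 3 states the results, Section 4 proves the episodic upper bound, and Section 5 concludes. The appendices contain the discounted case and the converses.

### 1.1 Related Work

**Sub-optimality Gap.** Non-asymptotic logarithmic bounds for episodic tabular MDPs are due to Simchowitz and Jamieson (2019) and, for $Q$-learning, to Yang et al. (2021). Xu, Ma and Du (2021), Chen et al. (2025) and Zhang, Zheng and Xue (2025) refine them. With function approximation, logarithmic bounds are known under linear transition structure (He, Zhou and Gu, 2021; Zhang, Zheng and Xue, 2026). They are also known under bounded eluder dimension together with completeness or a model class (Velegkas, Yang and Karbasi, 2022).

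For contextual bandits with adversarial contexts, Foster et al. (2021) show that a weak form of the eluder dimension of Russo and Van Roy (2013) is necessary for logarithmic regret. Our one-step lower bounds are of the same kind.

**Realizability Alone.** Wen and Van Roy (2017) bound the number of suboptimal episodes by the eluder dimension in deterministic systems. For arbitrary stochastic transitions, bounds polynomial in $H$ are known for particular classes, including aggregated states (Dong et al., 2019) and Lipschitz functions (Sinclair, Banerjee and Yu, 2019). Weisz, Amortila and Szepesvári (2021) and Wang et al. (2021) prove exponential lower bounds for specially chosen linear features. Lemma B.2 adapts the construction of Wang et al. We know of no earlier characterization of logarithmic regret for stochastic MDPs under realizability alone.

**Calibration.** Our forecaster uses defensive forecasting (Vovk, Takemura and Shafer, 2005), and its guarantee is a form of multicalibration (Hébert-Johnson et al., 2018). Gordon (1995) showed that averaging stabilizes bootstrapping. In offline RL, Xie and Jiang (2021) and van der Laan and Kallus (2025) avoid completeness through related forms of averaging.

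## 2 Preliminaries

**Episodic MDP.** The MDP has horizon $H$ and finite but arbitrarily large state and action sets. The action set may depend on the state. Rewards are random and lie in $[0,1]$. An adversary picks the initial state $x_1^k$ of each of $K\ge2$ episodes. We write $V_h^*$ and $Q_h^*$ for the optimal value functions, and
$$\mathrm{Regret}(K)=\sum_{k=1}^K\big(V_1^*-V_1^{\pi^k}\big)(x_1^k),$$
where $\pi^k$ is the policy used in episode $k$.

**Definition 2.1 (Sub-optimality Gap).** Let $\Delta_h(x,a)=V_h^*(x)-Q_h^*(x,a)$, and let $\Delta_{\min}$ be the smallest nonzero gap. Several actions may be optimal at a state.

Write $\Delta_h^k=\Delta_h(x_h^k,a_h^k)$. Telescoping the Bellman equation gives, for any algorithm,
$$\mathbb E[\mathrm{Regret}(K)]=\mathbb E\sum_{k,h}\Delta_h^k.\tag{1}$$

**Function Approximation.** The learner knows a nonempty class $\mathcal F$ of functions from a feature set $\mathcal Z$ to $[0,1]$. It is not told the state set. On reaching a state $x$ at step $h$, it sees a label $\phi_h(x,a)$ for each action $a$. A label is either a feature in $\mathcal Z$ or a *known value* $t\in[0,1]$, as for an action that ends the episode with a known payoff. For known values we set $f(t)=t$ for all $f\in\mathcal F$.

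**Definition 2.2 (Realizability).** An MDP is *$\mathcal F$-realizable* if there are $g_1,\dots,g_H\in\mathcal F$ with $Q_h^*(x,a)=g_h(\phi_h(x,a))$ for all $h,x,a$.

Values are thus normalized to $[0,1]$, and the regret is at most $K$. Let $R(K,H,\Delta)$ be the minimax expected regret over all $\mathcal F$-realizable MDPs with $\Delta_{\min}\ge\Delta$ and all adversaries.

**Definition 2.3 (Rectified Eluder Dimension).** For $\rho\in(0,1]$, a sequence $(z_1,f_1),\dots,(z_n,f_n)$ in $\mathcal Z\times\mathcal F$ is a *$\rho$-chain* if there are $g\in\mathcal F$ and an offset $c\in\mathbb R$ such that, for every $j$,
$$f_j(z_j)\ge g(z_j)+c+\rho\qquad\text{and}\qquad f_j(z_i)\le g(z_i)+c\quad\text{for all }i<j.$$
The dimension $d_\rho$ is the supremum of the lengths of $\rho$-chains.

In words, the rectified difference $(f_j-g-c)_+$ vanishes at the earlier points and is large at the new one. The dimension is at least $1$ and is nonincreasing in $\rho$. Every chain satisfies
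$$f_i(z_i)\ge f_j(z_i)+\rho\quad\text{for } i<j.\tag{2}$$

| Class | Bound on $d_\rho$ | Reason |
|---|---|---|
| Tables with $m$ entries | $m$ | The $z_j$ are distinct. |
| $1$-Lipschitz functions | $(\rho/2)$-packing number of $\mathcal Z$ | The $z_j$ are separated. |
| $\max_{i\le m}\theta_i\mathbb I[z\in Z_i]$, for overlapping regions $Z_i$ covering $\mathcal Z$ | $m(1+1/\rho)$ | By (2), $f_j(z_j)$ drops by $\rho$ whenever the maximizing region repeats. |
| Depth-$k$ decision trees on $\{0,1\}^n$ | $(2n)^k(1+1/\rho)$ | This is a subclass of the previous row. |
| Parities on $\{0,1\}^n$ | $n+1$ | By (2), all $z_j$ but the last are linearly independent over $\mathbb F_2$. |

The last row shows that $d_\rho$ can be exponentially smaller than both the number of functions and the number of distinguishable features.

**Bases and Covers.** A *base* is a subset $\mathcal B\subseteq\mathcal F$ such that every $g\in\mathcal F$ is the pointwise supremum of a nonempty subset of $\mathcal B$. One may always take $\mathcal B=\mathcal F$. For tables, the functions with at most one nonzero entry form a base.

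A *tracker* is a map $v$ from finite feature sequences to $[0,1]$. We write $v_k=v(z_1,\dots,z_k)$. A set of trackers is a *$\rho$-cover* of a class $\mathcal C$ if, for every $f\in\mathcal C$ and every sequence of length at most $K$, some tracker in the set has $|v_k-f(z_k)|\le\rho$ for all $k$. Let $N_\rho(\mathcal C)$ be the least size of such a cover. It is at most the sup-norm covering number, and the dimension controls it as well.

**Lemma 2.1 (Covers).** $\log N_{2\rho}(\mathcal F)\le d_\rho\log(4K/\rho)$.

In the upper bounds we treat known values as ordinary features. This leaves the covering numbers unchanged. It raises $d_\rho$ by at most one, because by (2) a known value can only be the last point of a chain.

**The Algorithm.** Let $M=\lceil\log_2K\rceil$ and let $\mathcal P=\{2^{-1},\dots,2^{-M}\}$ be the set of scales. For $\rho\in\mathcal P$, fix a smallest $(\rho/4)$-cover $\mathcal T_\rho$ of $\mathcal B$ and a smallest $\rho$-cover $\mathcal T'_\rho$ of $\mathcal F$. Given parameters $\Lambda>0$ and $\delta\in(0,1)$, put
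$$\ell_\rho=\log\frac{3M|\mathcal T_\rho|}{\delta},\qquad \ell'_\rho=\log\frac{3M|\mathcal T'_\rho|}{\delta},\qquad n_\rho=1+\frac{640\,\ell_\rho}{\rho^2}.$$

In round $k$, each *test* $j$ places a stake $u_{j,k}(p)$ that depends continuously on the forecast $p$. Let $\chi(t)=\min\{1,(4t-2)_+\}$, and let $q_k$ be the current $Q$-estimate at the current feature. Each scale $\rho\in\mathcal P$ has the following tests. Their initial weights sum to $1$ over all scales.

| Test | Stake $u_{j,k}(p)$ | Initial weight $\omega_j$ |
|---|---|---|
| Floor, for $v\in\mathcal T_\rho$ | $\frac{\rho}{40}\,\chi\big((v_k-p)/\rho\big)$ | $1/(3M\lvert\mathcal T_\rho\rvert)$ |
| Ceiling, for $v\in\mathcal T'_\rho$ | $-\frac\rho5\,\mathbb I[q_k-v_k>(\Lambda-1)\rho]$ | $1/(3M\lvert\mathcal T'_\rho\rvert)$ |
| Constant | $-\frac\rho5$ | $1/(3M)$ |

> **Algorithm 1: Calibrated estimator $(K,\Lambda,\delta)$**
>
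> Set $\mathcal B^1=\mathcal B$ and $W_j=\omega_j$. In round $k=1,\dots,K$:
>
> 1. Publish $Q^k(z)=\sup_{f\in\mathcal B^k}f(z)$, with $\sup\emptyset=0$. Receive $z_k$ and set $q_k=Q^k(z_k)$.
> 2. Let $U(p)=\sum_jW_ju_{j,k}(p)$. If $U(0)\le0$, set $p_k=0$. Otherwise let $p_k\in[0,1]$ be a zero of $U$.
> 3. Let $\mathcal B^{k+1}$ be the set of $f\in\mathcal B$ with $|\{i\le k: f(z_i)\ge p_i+\rho\}|\le n_\rho$ for all $\rho\in\mathcal P$.
> 4. Receive a target $y_k\in[0,2]$ and set $W_j\leftarrow W_j\big(1+u_{j,k}(p_k)(y_k-p_k)\big)$.

The zero in step 2 exists because $U$ is continuous and $U(1)\le0$.

> **Algorithm 2: Calibrated $Q$-learning**
>
> For each $h\in[H]$, run a copy of Algorithm 1 with $\Lambda=12(H+1-h)$ and $\delta=1/(KH^2)$. Let $Q_h^k$ be its estimate at the start of episode $k$. Let $V_h^k(x)=\max_aQ_h^k(\phi_h(x,a))$ and $V_{H+1}^k=0$. At step $h$ of episode $k$:
>
> 1. Take an action $a_h^k$ that attains $V_h^k(x_h^k)$, and observe $r_h^k$ and $x_{h+1}^k$.
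> 2. Give copy $h$ the feature $\phi_h(x_h^k,a_h^k)$ and the target $r_h^k+V_{h+1}^k(x_{h+1}^k)$.

## 3 Main Theoretical Results

Unless stated otherwise, $\mathcal O(\cdot)$ hides only absolute constants.

**Main Result for Episodic MDP.**

**Theorem 3.1 (Logarithmic Regret from Realizability).** Suppose $d_\rho<\infty$ for all $\rho$, and write $\iota_\epsilon=\log\big(HK\,N_{2\epsilon}(\mathcal B)\big)$. On every $\mathcal F$-realizable MDP, Algorithm 2 satisfies
$$\mathbb E[\mathrm{Regret}(K)]\le\mathcal O\!\left(\frac{H^3d_\epsilon}{\Delta_{\min}}\,\min\{\iota_\epsilon,\ d_\epsilon\log(HK)\}\right)\qquad\text{for }\epsilon=\frac{\Delta_{\min}}{400H}.$$
It also satisfies $\mathbb E[\mathrm{Regret}(K)]\le\mathcal O\big(H\epsilon K+H^2d_\epsilon\iota_\epsilon/\epsilon\big)$ for every $\epsilon\in(0,1]$.

The bound does not involve the number of states or actions. If $d_\rho$ is bounded uniformly in $\rho$, the second inequality gives $\sqrt K$-type regret for the same algorithm.

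For tables with $S$ states and $A$ actions, $d_\epsilon\le SA$ and $N_{2\epsilon}(\mathcal B)\le SA(1+1/\epsilon)$. After rescaling values to $[0,H]$, the bound becomes $\mathcal O(H^5SA\log(SAHK)/\Delta_{\min})$. Yang et al. (2021) have $H^6$, so the generality costs nothing relative to their regret bound.

**Converse Results.** The first converse makes no assumption on the class.

**Theorem 3.2 (Dichotomy).** Every class $\mathcal F$ satisfies exactly one of the following.

1. $d_\rho<\infty$ for all $\rho$, and $R(K,H,\Delta)\le C_{\mathcal F,H,\Delta}\log K$ for all $H$, $\Delta$ and $K$.
2. $d_\rho=\infty$ for some $\rho$, and $R(K,H,\rho/4)\ge\rho\lfloor\sqrt K\rfloor/8$ for all $H$ and $K$.

For a quantitative converse, consider the condition that some algorithm achieves a polynomial coefficient. That is, for some $L\ge2$ and $\nu\ge1$,
$$R(K,H,\Delta)\le(LH/\Delta)^\nu\log K\qquad\text{for all }K\ge2,\ H\ge1,\ \Delta\in(0,1].\tag{P}$$
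We say $\mathcal F$ is *closed under clipping* if $\min\{b,\max\{a,f\}\}\in\mathcal F$ whenever $f\in\mathcal F$ and $0\le a\le b\le1$. We say it is *symmetric* if $1-f\in\mathcal F$ whenever $f\in\mathcal F$.

**Theorem 3.3 (Necessity of the Dimension).**

(a) If $\mathcal F$ is closed under clipping and $d_\rho<\infty$, then for all $K\ge(16d_\rho^2/\rho)^2$,
$$R(K,1,\rho/4)\ge\frac{\rho\,(d_\rho-1)}{32}\log K.$$
For such classes, (P) therefore implies $d_\rho\le1+32(4L/\rho)^\nu/\rho$.

(b) If $\mathcal F$ is convex and symmetric, then (P) implies $\log d_\rho\le\mathcal O\big(\nu^4\log^3(L/\rho)\big)$.

Part (a) applies to tables, Lipschitz functions, monotone functions and decision trees. With Theorem 3.1, it shows that such a class admits a polynomial coefficient if and only if $d_\rho$ is polynomial. Its proof also gives $d_\rho\le1+2\dim_E/\rho$, where $\dim_E$ is the eluder dimension as defined by Wen and Van Roy (2017). For these classes, small eluder dimension thus suffices in stochastic MDPs as well as deterministic ones.

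Part (b) applies to norm balls centered at $1/2$ in linear, kernel and Sobolev spaces. Its proof shows that the known hardness of linear $Q^*$ does not depend on specially chosen features. If a kernel ball satisfies (P), then its feature set can be aggregated into quasi-polynomially many cells (Lemma B.3).

**Main Result for Infinite-horizon Discounted MDP.** Here the learner follows one trajectory with discount factor $\gamma$, and realizability means $Q^*=g\circ\phi$ for some $g\in\mathcal F$. As in Yang et al. (2021), $\mathrm{Regret}(T)=\sum_{t\le T}(V^*-V^{\pi_t})(x_t)$, where $\pi_t$ is the learner's non-stationary policy from time $t$ on.

**Theorem 3.4 (Discounted MDP).** Suppose $d_\rho<\infty$ for all $\rho$. Let $T\ge2$, $K=T+\lceil\log T/(1-\gamma)\rceil$ and $\epsilon=(1-\gamma)\Delta_{\min}/400$. On every realizable discounted MDP, the algorithm in Appendix A satisfies
$$\mathbb E[\mathrm{Regret}(T)]\le\mathcal O\!\left(\frac{d_\epsilon\log\big(K\,N_{2\epsilon}(\mathcal B)\big)}{(1-\gamma)^3\Delta_{\min}}\right).$$

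The discounted algorithm of Yang et al. (2021) needs a lower bound on $\Delta_{\min}$. Ours does not, although it uses far more memory.

## 4 Proof of Theorem 3.1

**Notations.** We first study one copy of Algorithm 1 whose targets have the form
$$y_k=g(z_k)+\beta_k+\xi_k.\tag{3}$$
Here $g\in\mathcal F$ is fixed and $\beta_k$ is an arbitrary bias. Conditionally on the history up to the choice of $p_k$, the noise $\xi_k$ has mean zero and lies in an interval of length $2$. Write $u_{j,k}=u_{j,k}(p_k)$, and let $e_k=q_k-g(z_k)$ be the learning error.

**Lemma 4.1 (Calibration).** With probability at least $1-\delta$, for all tests $j$ and all $n\le K$,
$$\sum_{k\le n}u_{j,k}\big(g(z_k)+\beta_k-p_k\big)\le5\sum_{k\le n}u_{j,k}^2+2\log\frac1{\omega_j\delta}.$$

We call this event $\mathcal E$.

**Lemma 4.2 (Optimism).** On $\mathcal E$, if $n\le K$ and $\beta_1,\dots,\beta_{n-1}\ge0$, then $Q^k\ge g$ pointwise for all $k\le n+1$.

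The next lemma is the main step. It takes the place of the weighted-sum lemma in the tabular analysis.

**Lemma 4.3 (Propagation of Clipped Errors).** Let $\rho\in\mathcal P$ and $\kappa\in(0,1/2]$ satisfy $\kappa\Lambda\le6$. On $\mathcal E$, if all $\beta_k\ge0$, then
$$(1-\kappa)\sum_k(e_k-\Lambda\rho)_+\le\sum_k\big(\beta_k-(\Lambda-12)\rho\big)_++\Gamma,\tag{4}$$
$$(1-\kappa)\sum_ke_k\le\sum_k\beta_k+4\rho K+\Gamma,\tag{5}$$
where $\Gamma=\mathcal O\big(d_\rho\ell_\rho/(\kappa\rho)+\ell'_\rho/\rho\big)$.

We deduce the theorem first and prove the lemmas afterwards.

**Proof of Theorem 3.1.** Copy $h$ satisfies (3) with $g=g_h$ and
$$\xi_h^k=r_h^k+V_{h+1}^*(x_{h+1}^k)-Q_h^*(x_h^k,a_h^k),\qquad\beta_h^k=\big(V_{h+1}^k-V_{h+1}^*\big)(x_{h+1}^k).$$
The event $\mathcal E$ fails for some copy with probability at most $1/(KH)$. This contributes at most $1$ to (1), so assume that $\mathcal E$ holds for every copy.

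We have $\beta_H^k=0$. If $\beta_h^k\ge0$ for all $k$, then Lemma 4.2 gives $V_h^k\ge V_h^*$, and hence $\beta_{h-1}^k\ge0$. By backward induction, every copy is optimistic and all biases are nonnegative. Since actions are greedy,
$$e_h^k=b_h^k+\Delta_h^k,\qquad\text{where } b_h^k=(V_h^k-V_h^*)(x_h^k)\ge0\text{ and }\beta_h^k=b_{h+1}^k.$$

Fix $\rho\in\mathcal P$ and $\kappa=1/(2H)$. Put $\lambda_h=12(H+1-h)\rho$ and
$$X_h=\sum_k(b_h^k-\lambda_h)_+,\qquad Y_h=\sum_k(\Delta_h^k-12H\rho)_+,\qquad X_{H+1}=0.$$
For $a,b,\lambda\ge0$ we have $(a+b-\lambda)_+\ge(a-\lambda)_++(b-\lambda)_+$. Thus (4) gives
$$(1-\kappa)(X_h+Y_h)\le X_{h+1}+\Gamma.$$
Multiply by $(1-\kappa)^{-h}\le2$ and sum over $h$. The $X_h$ terms telescope, and
$$\sum_{k,h}(\Delta_h^k-12H\rho)_+\le2H\Gamma.\tag{6}$$
The same computation with (5) and no thresholds gives
$$\sum_{k,h}\Delta_h^k\le2H(4\rho K+\Gamma).\tag{7}$$

Suppose $\rho\ge8\epsilon$. Then $\ell_\rho=\mathcal O(\iota_\epsilon)$. Since $\rho\ge1/(2K)$, Lemma 2.1 gives $\ell'_\rho=\mathcal O(d_\epsilon\log(HK))$. Therefore $\Gamma=\mathcal O(Hd_\epsilon\iota_\epsilon/\rho)$.

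For the first bound we may assume $K\ge48H/\Delta_{\min}$, because the regret is at most $K$. Let $\rho$ be the largest power of two that is at most $\Delta_{\min}/(24H)$. Then $\rho\in\mathcal P$ and $\rho\ge8\epsilon$. Every gap is either zero or at least $24H\rho$, so $\Delta_h^k\le2(\Delta_h^k-12H\rho)_+$. Now (6) gives the bound $\mathcal O(H^3d_\epsilon\iota_\epsilon/\Delta_{\min})$. Moreover $1/\epsilon=\mathcal O(K)$, so Lemma 2.1 gives $\iota_\epsilon=\mathcal O(d_\epsilon\log(HK))$.

For the second bound, apply (7) with the power of two $\rho\in[8\epsilon,16\epsilon)$. If this $\rho$ is not in $\mathcal P$, the claim follows from the trivial bound $K$. ∎

**Proof of Lemma 4.1.** The choice of $p_k$ ensures $U(p_k)(y_k-p_k)\le0$, so the total weight never exceeds $1$. Also $|u_{j,k}(y_k-p_k)|\le1/2$, so all weights stay positive. Hence
$$\omega_j\prod_{k\le n}\big(1+u_{j,k}(y_k-p_k)\big)\le1.$$
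Using $\log(1+t)\ge t-t^2$ for $|t|\le1/2$, we get
$$\sum_{k\le n}u_{j,k}(y_k-p_k)\le4\sum_{k\le n}u_{j,k}^2+\log\frac1{\omega_j}.$$
By Hoeffding's lemma, $\exp\big(-\sum_{k\le n}u_{j,k}\xi_k-\frac12\sum_{k\le n}u_{j,k}^2\big)$ is a supermartingale. By Ville's inequality, except with probability $\omega_j\delta$,
$$-\sum_{k\le n}u_{j,k}\xi_k\le\frac12\sum_{k\le n}u_{j,k}^2+\log\frac1{\omega_j\delta}\qquad\text{for all }n.$$
Add the last two inequalities and take a union bound over $j$. ∎

**Proof of Lemma 4.2.** Fix $\rho\in\mathcal P$ and $f\in\mathcal B$ with $f\le g$. Choose $v\in\mathcal T_\rho$ within $\rho/4$ of $f$ on the realized sequence, and put $\chi_k=\chi((v_k-p_k)/\rho)$.

If $k<n$ and $\chi_k>0$, then $g(z_k)+\beta_k-p_k\ge f(z_k)-p_k\ge\rho/4$. Lemma 4.1 for this floor test, together with $\chi_k^2\le\chi_k$, gives
$$\frac{\rho^2}{160}\sum_{k<n}\chi_k\le\frac{\rho^2}{320}\sum_{k<n}\chi_k+2\ell_\rho.$$
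So $\sum_{k<n}\chi_k\le n_\rho-1$.

If $f(z_k)\ge p_k+\rho$, then $\chi_k=1$. This therefore happens in at most $n_\rho$ of the first $n$ rounds. As $\rho$ was arbitrary, $f\in\mathcal B^k$ for all $k\le n+1$. The function $g$ is the supremum of such $f$. ∎

The proof of Lemma 4.3 rests on the following count. Its coloring argument is a one-sided version of the argument of Russo and Van Roy (2013).

**Lemma 4.4 (Number of Rounds in Each Interval).** For $\sigma\in\mathcal P$ and $c\in\mathbb R$, the set
$$J=\{k:\ p_k\le g(z_k)+c\ \text{ and }\ q_k>g(z_k)+c+2\sigma\}$$
has at most $(n_\sigma+1)d_\sigma$ elements.

*Proof.* For $k\in J$, choose $f_k\in\mathcal B^k$ with $f_k(z_k)>g(z_k)+c+2\sigma$. Say that $k$ conflicts with an earlier $i\in J$ if $f_k(z_i)>g(z_i)+c+\sigma$. A conflict implies $f_k(z_i)\ge p_i+\sigma$. Since $f_k\in\mathcal B^k$, round $k$ conflicts with at most $n_\sigma$ earlier rounds.

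Color $J$ greedily in time order, using at most $n_\sigma+1$ colors, so that conflicting rounds get different colors. Each color class is a $\sigma$-chain with offset $c+\sigma$, and so has at most $d_\sigma$ elements. ∎

**Proof of Lemma 4.3.** By Lemma 4.2, $e_k\ge0$. We first bound the excess $o_k=q_k-p_k\le1$ of the envelope over the forecast. Let
$$G=\{k:\ o_k>\max\{\kappa e_k,\,3\rho\}\}.$$
For $k\in G$, there is a scale $\sigma\ge\rho$ in $\mathcal P$ with $3\sigma<o_k\le6\sigma$. Then
$$p_k-g(z_k)=e_k-o_k\in[-6\sigma,\ 6\sigma/\kappa].$$
Round this number up to a multiple $c$ of $\sigma$. There are at most $6/\kappa+8\le10/\kappa$ possible values of $c$. We have $p_k\le g(z_k)+c$ and $q_k>p_k+3\sigma>g(z_k)+c+2\sigma$. Lemma 4.4 and the monotonicity of $d_\sigma$ and $\ell_\sigma$ now give
$$\sum_{k\in G}o_k\le\sum_{\sigma\in\mathcal P,\ \sigma\ge\rho}6\sigma\cdot\frac{10}\kappa\,(n_\sigma+1)d_\sigma=\mathcal O\!\left(\frac{d_\rho\ell_\rho}{\kappa\rho}\right).\tag{8}$$

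Next we compare the forecasts with the targets. Any ceiling or constant test at scale $\rho$ has stakes $-\rho w_k/5$ with $w_k\in\{0,1\}$. For such a test, Lemma 4.1 implies
$$\sum_kw_k\big(p_k-g(z_k)-\beta_k-\rho\big)\le10\,\ell'_\rho/\rho.\tag{9}$$
In every round, $e_k\le\kappa e_k+3\rho+o_k\mathbb I[k\in G]+p_k-g(z_k)$. Combining this with (8) and (9) yields
$$\sum_kw_k\big((1-\kappa)e_k-\beta_k-4\rho\big)\le\Gamma.\tag{10}$$
The constant test gives (5).

For (4), let $\lambda=\Lambda\rho$ and use the ceiling test whose tracker is within $\rho$ of $g$. Then $e_k>\lambda$ implies $w_k=1$, and $w_k=1$ implies $e_k>\lambda-2\rho$. Hence $(e_k-\lambda)_+\le w_k(e_k-\lambda+2\rho)$. Since $\kappa\Lambda\le6$, we also have $(1-\kappa)(\lambda-2\rho)\ge\lambda-8\rho$. So (10) gives
$$(1-\kappa)\sum_k(e_k-\lambda)_+\le\sum_kw_k(\beta_k-\lambda+12\rho)+\Gamma,$$
which implies (4). ∎

**Proof of Lemma 2.1.** We use the experts construction of Ben-David, Pál and Shalev-Shwartz (2009). A tracker is specified by at most $d_\rho$ *corrections* $(k,t)$ at distinct times, where $t\in\{0,\rho,\dots,\lceil1/\rho\rceil\rho\}$. There are at most $(4K/\rho)^{d_\rho}$ specifications.

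The tracker keeps a set of functions, initially $\mathcal F$. At a correction $(k,t)$, it outputs $\min\{t,1\}$ and discards every $f$ with $f(z_k)>t$. At other times, it outputs the supremum of $f(z_k)$ over the set.

Given $g\in\mathcal F$ and a feature sequence, correct exactly when this supremum exceeds $g(z_k)+2\rho$, using $t=\rho\lceil g(z_k)/\rho\rceil$. Then $g$ is never discarded, and every output is within $2\rho$ of $g(z_k)$. The corrected times give a $\rho$-chain with offset $\rho$, so there are at most $d_\rho$ of them. ∎

## 5 Conclusion and Future Directions

Realizability and a gap give logarithmic regret exactly for the classes whose rectified eluder dimension is finite at every scale. Two problems remain open.

**Sharper Converses.** Our bounds do not determine the optimal powers of $H$ and $1/\Delta_{\min}$. For classes that are neither closed under clipping nor symmetric and convex, we prove only the qualitative converse. Our lower bounds also use known values and adversarial initial states, and Theorem 3.3(b) uses large action sets. More restricted models may have a different answer.

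**Computation.** Algorithm 1 can have exponentially many tests. It would be useful to obtain Theorem 3.1 from a polynomial number of calls to an optimization oracle for $\mathcal F$.

## A Algorithm and Proof for Discounted MDP

**Algorithm.** Run one copy of Algorithm 1 for $K$ steps, with $\Lambda=12/(1-\gamma)$ and $\delta=1/K$. At time $t$, act greedily with respect to $Q^t$. Supply the feature $\phi(x_t,a_t)$ and the target $r_t+\gamma V^{t+1}(x_{t+1})$, where $V^t(x)=\max_aQ^t(\phi(x,a))$. This is well defined because $\mathcal B^{t+1}$ is computed before the target is needed. After time $K$, act arbitrarily.

**Proof of Theorem 3.4.** Let $b_t=(V^t-V^*)(x_t)$, and let $\Delta_t$ be the gap of the action at time $t$. Then (3) holds with $\beta_t=\gamma b_{t+1}$, and $e_t=b_t+\Delta_t$. On $\mathcal E$, Lemma 4.2 shows that $\beta_1,\dots,\beta_{n-1}\ge0$ implies $\beta_n\ge0$. So all $\beta_t$ and $b_t$ are nonnegative.

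Take $\kappa=(1-\gamma)/2$ and $\lambda=\Lambda\rho$. Then $\kappa\Lambda=6$ and $(\Lambda-12)\rho=\gamma\lambda$. With $X=\sum_{t\le K}(b_t-\lambda)_+$ and $Y=\sum_{t\le K}(\Delta_t-\lambda)_+$, inequality (4) gives
$$(1-\kappa)(X+Y)\le\gamma(X+1)+\Gamma.$$
Since $\gamma\le1-\kappa$, we obtain $Y\le2(\Gamma+1)$.

Let $\rho$ be the largest power of two that is at most $(1-\gamma)\Delta_{\min}/24$. If $\rho\in\mathcal P$, then $\sum_{t\le K}\Delta_t\le2Y$, and $\Gamma$ is bounded as in Section 4. Otherwise $\sum_{t\le K}\Delta_t\le K\le1/\rho$. Failure of $\mathcal E$ contributes at most $1$ in expectation. In both cases,
$$\mathbb E\sum_{t\le K}\Delta_t=\mathcal O\!\left(\frac{d_\epsilon\log(KN_{2\epsilon}(\mathcal B))}{(1-\gamma)^2\Delta_{\min}}\right).$$
Finally, for $t\le T$, telescoping gives
$$\mathbb E\big[(V^*-V^{\pi_t})(x_t)\big]\le\mathbb E\sum_{s=t}^K\gamma^{s-t}\Delta_s+\gamma^{K+1-t}.$$
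The last term is at most $1/T$. Summing over $t\le T$ proves the theorem. ∎

## B Proofs of the Converse Results

### B.1 One-step Problems

Let $f_0,\dots,f_n\in\mathcal F$ and $z_1,\dots,z_n\in\mathcal Z$. We call this a *$\zeta$-flat chain of height $\rho$* and length $n$ if, for all $j\ge1$,
$$f_j(z_j)\ge f_0(z_j)+\rho\qquad\text{and}\qquad|f_j(z_i)-f_0(z_i)|\le\zeta\quad\text{for }i<j.$$

**Lemma B.1.** If such a chain exists with $K\ge n^2$ and $\zeta\le\min\{\rho/4,1/(4K)\}$, then $R(K,1,\rho/4)\ge\rho n/8$.

*Proof.* State $i$ has a safe action with known value $f_0(z_i)+\rho/2$ and a risky action with feature $z_i$. Rewards are Bernoulli. The MDP $\mathcal M_0$ has states $1,\dots,n$ and is realized by $f_0$. For $j\ge1$, the MDP $\mathcal M_j$ has states $1,\dots,j$ and is realized by $f_j$. All nonzero gaps are at least $\rho/4$. The adversary presents the states in order, each for a block of $n$ episodes, and then repeats the last one.

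Let $A_j$ be the event that the learner never takes the risky action in block $j$. Couple $\mathcal M_0$ and $\mathcal M_j$ until the first risky action in that block, or until the block ends. Their observations differ with probability at most $K\zeta\le1/4$. Hence $\mathbb P_j(A_j)\ge\mathbb P_0(A_j)-1/4$.

If $\mathbb P_0(A_j)\ge1/2$ for some $j$, the regret in $\mathcal M_j$ is at least $\frac14\cdot n\cdot\frac\rho2$. Otherwise the regret in $\mathcal M_0$ is at least $n\cdot\frac12\cdot\frac\rho2$. ∎

**Proof of Theorem 3.2.** If all $d_\rho$ are finite, apply Theorem 3.1. Otherwise let $d_\rho=\infty$, $n=\lfloor\sqrt K\rfloor$ and $\zeta=\min\{\rho/4,1/(4K)\}$.

Take a sufficiently long $\rho$-chain and select its first pair. Sort the later functions into $\lceil1/\zeta\rceil$ bins of width at most $\zeta$, according to their value at the selected point. Keep only the pairs in the largest bin. Do this $n$ times, and let $f_0$ be any remaining function. By (2), the selected pairs and $f_0$ form a $\zeta$-flat chain of height $\rho$.

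Lemma B.1 gives the bound for $H=1$. For larger $H$, append steps with zero reward and known value zero. ∎

**Proof of Theorem 3.3(a).** Assume $d=d_\rho\ge2$ and take a chain of length $d$. For $j<d$, the threshold $g(z_j)+c$ lies in $[0,1-\rho]$. Some interval of length $\rho/2$ contains $n\ge\rho(d-1)/2$ of these thresholds. Let $t$ be the largest of them.

Clip the corresponding functions, and also $f_d$, to $[t,t+\rho/2]$. With the clipped $f_d$ as $f_0$, we obtain a $0$-flat chain of length $n$ in which $f_0(z_j)=t$ and $f_j(z_j)=t+\rho/2$.

Use the MDPs of Lemma B.1 for this chain, with blocks of length $m=\lfloor K/n\rfloor\ge K/(2n)$. All nonzero gaps equal $\rho/4$. Since $t+\rho/2\in[\rho/2,1-\rho/2]$, the Bernoulli divergence satisfies
$$\mathrm{kl}(t,t+\rho/2)\le\frac{(\rho/2)^2}{(t+\rho/2)(1-t-\rho/2)}\le\rho.$$

Fix an algorithm with worst-case regret $R_0$, and let $T_j$ count its risky actions in block $j$. Since $\frac\rho4\sum_j\mathbb E_0T_j\le R_0$, some $j$ has $\rho\,\mathbb E_0T_j\le x$, where $x=4R_0/n$. Up to the end of block $j$, the divergence between $\mathbb P_0$ and $\mathbb P_j$ is then at most $x$.

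We use the Bretagnolle–Huber inequality, $P(A)+P'(A^c)\ge\frac12e^{-\mathrm{KL}(P,P')}$ (Lattimore and Szepesvári, 2020, Theorem 14.2). Together with Markov's inequality, it gives
$$\tfrac12e^{-x}\le\mathbb P_0(T_j\ge m/2)+\mathbb P_j(T_j<m/2)\le\frac{16R_0}{\rho m}.$$
Thus $e^{2x}\ge xe^x\ge\rho K/(16n^2)\ge\sqrt K$. It follows that $R_0\ge\frac n{16}\log K$, as claimed. Under (P), Theorem 3.2 shows that $d_\rho$ is finite, and the stated bound on $d_\rho$ follows. ∎

### B.2 Symmetric Convex Classes

A *$\tau$-star* of size $n$ consists of $z_1,\dots,z_n\in\mathcal Z$ and $f_1,\dots,f_n\in\mathcal F$ with
$$f_i(z_i)\ge\tfrac12+10\tau\qquad\text{and}\qquad|f_i(z_j)-\tfrac12|\le\tau\quad\text{for }i\ne j.$$
The next construction follows Wang et al. (2021) in ending most episodes before anything is revealed. It uses random action sets in place of their rescaled features, so it applies to any class.

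**Lemma B.2.** Let $H=\lceil\log_2K\rceil+3$. If $\mathcal F$ has a $\tau$-star of size $n\ge4KH$, then $R(K,H,\tau)\ge4\tau K$.

*Proof.* The states are the subsets $U\subseteq[n]$ and a sink with zero reward and known value zero. Episodes start at $[n]$. State $U$ has an action with feature $z_j$ for each $j\in U$. It also has a safe action with known value $s=\frac12+2\tau$, which pays $s$ and leads to the sink.

In the MDP $\mathcal M_i$, action $j$ pays $f_i(z_j)$ and leads to the sink if $j=i$ or $h=H$. Otherwise a fair coin is tossed.

- On heads, the action pays $\frac12-4\tau$ and leads to the sink.
- On tails, it pays $0$ and leads to a random set that contains each $l\ne j$ independently with probability
$$\frac{2\big(f_l(z_j)-\frac12+\tau\big)}{f_l(z_l)-s}\in[0,\tfrac12].$$

The law of this outcome does not depend on $i$. All rewards lie in $[0,1]$ because $\tau\le1/20$.

We claim that $Q_h^*(U,j)=f_i(z_j)$ in $\mathcal M_i$. This implies $V_h^*(U)=s+(f_i(z_i)-s)\mathbb I[i\in U]$. The claim is immediate if $h=H$ or $j=i$. Otherwise, by backward induction,
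$$Q_h^*(U,j)=\tfrac12\big(\tfrac12-4\tau\big)+\tfrac12\Big(s+2\big(f_i(z_j)-\tfrac12+\tau\big)\Big)=f_i(z_j).$$
So $\mathcal M_i$ is realizable with $\Delta_{\min}\ge\tau$. At the initial state, every action other than $i$ has gap at least $8\tau$.

Consider a reference environment that tosses the coin for every action $j$ when $h<H$ and pays zero at step $H$. It agrees with $\mathcal M_i$ until the learner plays $i$ or reaches step $H$ outside the sink. In the reference environment, the latter ever happens with probability at most $K2^{1-H}\le1/4$. At most $KH$ actions are played, so some $i$ is played with probability at most $1/4$. In that $\mathcal M_i$, the learner never plays $i$ with probability at least $1/2$. Now apply (1). ∎

**Lemma B.3 (Hilbert Embeddings Have Small Covers).** Assume (P). Let $\psi$ map $\mathcal Z$ into the unit ball of a Hilbert space, and suppose $\frac12+\frac12\langle\theta,\psi(\cdot)\rangle\in\mathcal F$ whenever $\|\theta\|\le1$. Then for $\epsilon\in(0,1]$, the set $\psi(\mathcal Z)$ can be covered by
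$$\exp\Big(\mathcal O\big(\nu\log(\nu L/\epsilon)\log(2/\epsilon)\big)\Big)$$
balls of radius $\epsilon$.

*Proof.* The conclusion of Lemma B.2 contradicts (P) for some $K=(\nu L/\tau)^{\mathcal O(\nu)}$. Hence every $\tau$-star has size at most $(\nu L/\tau)^{\mathcal O(\nu)}$.

Let $\eta=1/40$. Consider a ball with center $o$ and radius $r\in[\epsilon,1]$ that meets $\psi(\mathcal Z)$, so that $\|o\|\le2$. Suppose $\psi(z_1),\dots,\psi(z_n)$ lie in this ball and the vectors $w_i=\psi(z_i)-o$ satisfy
$$\|w_i\|^2\ge(1-\eta^2)r^2\qquad\text{and}\qquad|\langle w_i,w_j\rangle|\le\eta r^2\quad\text{for }i\ne j.\tag{11}$$
Sort the numbers $\langle w_i,o\rangle/r\in[-2,2]$ and split them into consecutive pairs. At least $\lfloor n/2\rfloor-160/r$ pairs $(i,i')$ have $|\langle w_i-w_{i'},o\rangle|\le\eta r^2$. For each such pair, let
$$f_i=\tfrac12+\tfrac1{4r}\langle w_i-w_{i'},\psi(\cdot)\rangle\in\mathcal F.$$
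For $j\notin\{i,i'\}$ we have $|f_i(z_j)-\frac12|\le\frac34\eta r\le r/50$. We also have $f_i(z_i)-\frac12\ge\frac r4(1-\eta^2-2\eta)\ge r/5$. These pairs give an $(r/50)$-star, so $n\le n_0$ for some $n_0=(\nu L/\epsilon)^{\mathcal O(\nu)}$.

Now take a maximal family satisfying (11). Let $o+w$ be any point of $\psi(\mathcal Z)$ in the ball. Either $\|w\|^2<(1-\eta^2)r^2$, or $|\langle w,w_i\rangle|>\eta r^2$ for some $i$. In the second case, one choice of sign gives
$$\|w\pm\eta w_i\|^2\le r^2-2\eta^2r^2+\eta^2r^2=(1-\eta^2)r^2.$$
So the part of $\psi(\mathcal Z)$ in the ball is covered by $2n_0+1$ balls of radius $r\sqrt{1-\eta^2}$. Start from the unit ball and repeat this $\mathcal O(\log(2/\epsilon))$ times. ∎

**Proof of Theorem 3.3(b).** We extract a flat chain from a long $\rho$-chain. The recursion is modeled on Erdős–Hajnal arguments for graphs of bounded VC dimension (Fox, Pach and Suk, 2019).

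Choose an integer $D=\Theta(\nu\log(L/\rho))$ large enough that
$$\rho2^D/16>(8L/\rho)^\nu\log4^D.\tag{12}$$
Set $\zeta=\rho4^{-D}/12$ and $\epsilon^2=\zeta^32^{-D}/4$. Let $B$ be the larger of $4/\zeta$ and the bound in Lemma B.3 at radius $\epsilon$. Then $\log B=\mathcal O(\nu D^2)$. It suffices to show that $d_\rho<2B^D$.

Suppose instead that $(z_i,f_i)$ is a finite $\rho$-chain of length at least $2B^D$. A *difference sequence* in an index set $I$ is a sequence of pairs $i_s<i'_s$ from $I$ such that
$$\big|(f_{i_s}-f_{i'_s})(z_{i_t})\big|\le3\zeta\quad\text{for all }t<s.$$

*Claim.* For $0\le m\le D$, every index set $I$ with $|I|\ge2B^m$ contains a difference sequence of length $2^m$.

For $m=0$, any pair will do. For $m\ge1$, define
$$\psi(z)=|I|^{-1/2}\big(2f_i(z)-1\big)_{i\in I}.$$
If $\|\theta\|\le1$, then $\sum_i|\theta_i|/\sqrt{|I|}\le1$. So $\frac12+\frac12\langle\theta,\psi\rangle$ is a convex combination of the functions $f_i$ and $1-f_i$, and it lies in $\mathcal F$.

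By Lemma B.3, there is $I_1\subseteq I$ with $|I_1|\ge|I|/B$ whose points are mapped into one ball of radius $\epsilon$. By induction, $I_1$ contains a difference sequence of length $2^{m-1}$. Let $Z_1$ be the set of its points $z_{i_s}$, and fix $\bar z\in Z_1$. For every $z\in Z_1$,
$$\frac1{|I|}\sum_{i\in I}\big(f_i(z)-f_i(\bar z)\big)^2=\tfrac14\|\psi(z)-\psi(\bar z)\|^2\le\epsilon^2.$$
Hence at most a fraction $2^D\epsilon^2/\zeta^2=\zeta/4$ of the indices in $I$ have $|f_i(z)-f_i(\bar z)|>\zeta$ for some $z\in Z_1$. On the other hand, some interval of length $\zeta$ contains $f_i(\bar z)$ for at least a fraction $\zeta/2$ of the indices.

This leaves a set $I_2$ with $|I_2|\ge\zeta|I|/4\ge|I|/B$ whose functions differ from one another by at most $3\zeta$ on $Z_1$. By induction, $I_2$ contains a difference sequence of length $2^{m-1}$. Appending it to the first sequence proves the claim.

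Take a difference sequence of length $2^D$. By convexity and symmetry, the constant $\frac12$ and the functions $\frac12+\frac12(f_{i_s}-f_{i'_s})$ lie in $\mathcal F$. By (2), they form a $(3\zeta/2)$-flat chain of height $\rho/2$ on the points $z_{i_s}$. Lemma B.1 with $K=4^D$ gives
$$R(4^D,1,\rho/8)\ge\rho2^D/16.$$
By (12), this contradicts (P). Therefore $\log d_\rho\le\mathcal O(\nu D^3)=\mathcal O\big(\nu^4\log^3(L/\rho)\big)$. ∎
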